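# One Scan of a Metric Cost Matrix: The Optimal Ratio for $W_p$ Matching Is $\Theta(k^{1/p})$ for Every Fixed $p>1$

Claude

*Autonomous unpublished manuscript*

## Abstract

Thorup–Zwick compression of an $n\times n$ metric cost matrix uses $\widetilde O(n^{1+1/k})$ space and preserves every Wasserstein distance $W_p$ within a factor $2k-1$. We determine how far this tradeoff can be improved for $p>1$ when the matrix is scanned once, in an order that the algorithm does not choose. We consider two uniformly weighted sets of $n$ points with polynomially bounded integer distances. For every fixed $p\in(1,\infty]$ and all $1\le k\le\log n/\log\log n$, the best possible ratio in this space is $\Theta(k^{1/p})$.

The upper bound is a single randomized compression that serves all $p$. In near-linear space it approximates $W_2$ within $O(\sqrt{\log n/\log\log n})$, and $W_\infty$ within an absolute, though large, constant.

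The lower bound, whose constants depend on $p$, holds for all one-scan algorithms, whether they output the distance or only a matching. It also shows that ratio 3 requires $\Omega(n^{3/2})$ bits for fixed $1<p<\log_3 5$. Finally, for fixed $1<p<\infty$, estimating $W_p$ within a constant factor in near-linear space, with small constant error probability, requires $\Omega(\log n/\log\log n)$ scans. We prove no lower bound for $p=1$.

## 1 Introduction

Let $A$ and $B$ each consist of $n$ points of a metric space $(X,d)$, with repeated locations allowed. The $p$-Wasserstein distance between the uniform distributions on $A$ and $B$ is

$$W_p=\min_M\Big(\frac1n\sum_{(a,b)\in M}d(a,b)^p\Big)^{1/p},$$

where $M$ ranges over perfect matchings. For $p=\infty$, the cost of $M$ is the length of its longest edge. An **$\alpha$-approximation** is either a matching of cost at most $\alpha W_p$ or a number in $[W_p,\alpha W_p]$.

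A **scan** presents each triple $(a,b,d(a,b))$ once, in an order fixed before the algorithm draws its random bits. The answer is produced afterwards. We assume that the entries are integers in $[0,n^{O(1)}]$ and that $n$ is sufficiently large. Space is counted in $O(\log n)$-bit words unless bits are specified. Logarithms are binary, and $\widetilde O$ hides powers of $\log n$.

The recent paper [1] compresses the cost matrix with landmarks, following Thorup and Zwick [17]. It obtains ratio 3 in $O(n^{3/2})$ expected space, and ratio $2k-1$ in $O(kn^{1+1/k})$ expected space. Given the distances within $A$, its ratio-3 representation can be built in one row-by-row scan. Streaming spanners [6, 11] give essentially the same tradeoff. To our knowledge, $O(k)$ is the best previous one-scan ratio for every $p>1$.

Other algorithms use more access to the matrix. With random access, Agarwal et al. [2] obtain ratio $4+\varepsilon$ for all $p$ in roughly quadratic time. Assadi et al. [4] obtain additive approximations in linear space with many scans.

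The factor $2k-1$ comes from preserving every distance, and graphs of large girth limit any such representation. The same graphs give lower bounds for distances in graph streams [11]. Neither fact settles our question. We need only one matching, and a metric stream lists the length of every detour explicitly. Chen, Khanna and Tan [8] show that this extra information can make metric streams much easier than graph streams.

We make three contributions.

**Contribution 1: A Better Compression.** Regard the entries as weighted edges. For a subgraph $H$, let $d_H$ be its shortest-path distance, and let $W_p^H$ be the Wasserstein distance under $d_H$.

**Theorem 1 (Upper Bound).** *There is an absolute constant $C$ with the following property. For $1\le k\le\log n/\log\log n$, a randomized polynomial-time algorithm uses one scan and $\widetilde O(n^{1+1/k})$ space to select a subgraph $H$ such that, with probability at least $1-1/n$,*

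$$W_p\le W_p^H\le Ck^{1/p}\,W_p\qquad\text{for all }p\in[1,\infty].$$

*An $O(k^{1/p})$-approximate matching can be computed from $H$ in the same space.*

In particular, bottleneck matching has a constant-factor approximation in one scan and $\widetilde O(n)$ space. The constant $C$ is large, so the gain over $2k-1$ is asymptotic.

**Contribution 2: A Matching Lower Bound.**

**Theorem 2 (Lower Bound).** *Fix $1<p<\infty$. Let $0<\varepsilon\le1/2$, and suppose that some graph with $N$ vertices and $E$ edges has girth at least $2j+2$, where $j\ge1$. Let $\alpha^p\le2j+1-\varepsilon$. For every $n\ge N(j/\varepsilon)^{O_p(1)}$, a one-scan algorithm that returns an $\alpha$-approximate value or matching with probability $2/3$ uses $\Omega(E)$ bits. This holds for row-by-row scans, even if the algorithm may first preprocess all distances within $A$.*

One can take $E=\Omega(N^{1+1/j})$ for $j=1,2,3,5$, and for every fixed $j$ under Erdős's girth conjecture (see [17]). Hence a fixed ratio below $3^{1/p}$ requires $\Omega(n^2)$ bits, and a fixed ratio below $5^{1/p}$ requires $\Omega(n^{3/2})$ bits.

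The representation of [1] serves all $p$ at once. Taking $p$ close to 1 shows that, among one-scan methods with this property, its factor 3 is optimal for subquadratic space and its exponent $3/2$ is optimal for factor 3. For large $k$ we get a tight answer with no conjecture.

**Corollary 3 (The Tradeoff).** *For fixed $p\in(1,\infty]$ and $1\le k\le\log n/\log\log n$, the optimal one-scan ratio in $\widetilde O(n^{1+1/k})$ space is $\Theta(k^{1/p})$. The constant in the lower bound depends on $p$ and on the power of $\log n$ allowed.*

**Contribution 3: Several Scans.** Our reduction also transfers a graph lower bound of Assadi, Hoppenworth and Sundaresan [3] to metric cost matrices.

**Theorem 4 (Several Scans).** *Fix $1<p<\infty$ and $\alpha\ge1$. An $\widetilde O(n)$-space algorithm that $\alpha$-approximates the value $W_p$, with sufficiently small constant error probability, needs $\Omega(\log n/\log\log n)$ row-by-row scans.*

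All our lower bounds concern relative error. They do not apply when an additive error of a constant fraction of the diameter is allowed.

**Techniques:** Both directions use the familiar book-shifting effect. Moving one unit along $k$ edges of length $r$ costs $(kr)^p$. If mass is already present along the path, each unit can advance by one edge, at total cost $kr^p$. The difficulty is that many paths may compete for the same mass.

We group points into batches of size $D$ and keep a spanner on the batches that routes every matching on short paths with low congestion. This congestion still exceeds $D$. We therefore also sample edges, send the bulk of the transport along the sample, and use the spanner only to correct the sampling error. The corrections have random signs and mostly cancel. What remains is small enough to be relayed by nearby points.

For the lower bound, we attach to each vertex of a graph a finely divided wire of coincident pairs of points. When $p>1$, mass crosses a wire almost for free. A query placed at the far end therefore probes the graph, although its rows reveal nothing about the graph.

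Several ingredients have precedents. Landmarks come from [1, 17]. Low-congestion spanners are studied, outside the one-scan setting, in [7, 9]. The entropy argument for our spanner is borrowed from cut-matching games [12, 13]. Lemma 6 is in the spirit of Peyre's comparison of $W_2$ with a negative Sobolev norm [16]. Encoding bits in a graph of large girth follows [11, 17].

## 2 Compressed Cost Representation

Set
$$\Delta=\big\lceil\max\{n^{1/(18k)},\ \log n,\ 16\}\big\rceil,\qquad h=\Big\lfloor\frac{2\log(2n)}{\log\Delta}\Big\rfloor,\qquad t=4h+3.$$
Then $h+1\le\Delta$ and $t=O(k)$. We use the following subroutine, which is described and analyzed in Appendix A.

**Lemma 1 (Router).** *A deterministic polynomial-time algorithm reads the edges of a loopless multigraph on $2n$ nodes once, uses $O(n\Delta^2)$ space, and keeps a subgraph with these properties.*

1. *Each kept edge is owned by one of its endpoints, and each node owns at most $\Delta^2$ edges.*
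2. *For every input edge $e$ there is a random simple path $P_e$ of at most $t$ kept edges joining its endpoints.*
3. *For every set $F$ of input edges of maximum degree at most $D$, and every kept edge $f$,*
$$\sum_{e\in F}\Pr[f\in P_e]\le\Lambda D,\qquad\text{where }\Lambda=25\Delta^2.$$

The *scale* $r(e)$ of an edge is the least element of $\{0,1,2,4,\dots\}$ that is at least its length. Thus $r(e)\le2d(e)$. A *group* is a pair $g=(r,D)$, where $r$ is a possible scale and $D\le2n$ is a power of two. Let $\Gamma=O(\log^2n)$ be the number of groups, and set
$$\theta=\frac1{48\Gamma^2\Delta^2},\qquad Q=\frac{30\Lambda\ln n}{\theta^2}.$$

**Batches.** Each group $(r,D)$ processes the edges of scale $r$ as follows. Every point of $A\cup B$ is independently a *landmark* with probability $1/D$. An edge is *late at* its endpoint $z$ if at least $D$ earlier edges of this scale were incident to $z$.

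1. A landmark $z$ stores its first $D$ edges. When the last of them arrives, consider their $D$ other endpoints. If this set is disjoint from all existing cores of the group, it becomes a *core* with *center* $z$, and $z$ is attached to itself. Otherwise, $z$ is attached to the center of a core that meets the set.
2. Suppose that $\{z,v\}$ is late at a landmark $z$, and that $v$ is unassigned in this group. Store the edge and *assign* $v$ to the center to which $z$ is attached.

The points assigned to a center are divided, in order of assignment, into *batches* of size $D$. The last batch may be smaller. The *reservoir* of the first batch is the core, and the reservoir of each later batch is the preceding batch. The following facts are immediate.

- A batch and its reservoir lie on the same side, $A$ or $B$.
- Each of their points is joined to the center by a stored path of length at most $3r$.
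- Every reservoir has exactly $D$ points, and a point lies in the reservoirs of at most two batches per group.

**Construction.** An edge of scale $r$ is *$D$-heavy* if both its endpoints are assigned in group $(r,D)$ immediately after the steps above have processed it. Its *class* is the largest such $D$, or 0 if there is none.

Store every edge of class 0. An edge of scale $r$ and class $D\ge1$ *belongs to* group $(r,D)$, and we do two things with it.

- **Sample it:** store it with probability $q=\min\{1,Q/D\}$, using a fresh coin.
- **Route it:** pass it to the group's copy of Lemma 1, as an edge between the batches of its endpoints. Store it if the router keeps it.

The graph $H$ consists of all stored edges. If a sampled edge or a router edge joins two batches, their centers are within $d_H$-distance $7r$. The batches, classes and routers do not depend on the sampling coins.

**Size of the representation.** The next lemma is proved in Appendix B.

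**Lemma 2.** *With probability at least $1-n^{-5}$, the construction uses $O(n\Delta^{18})=\widetilde O(n^{1+1/k})$ space.*

The algorithm aborts if this bound is exceeded.

## 3 Approximation Guarantee

Fix a perfect matching $M$, independently of the algorithm's coins, and condition on the landmarks. Let $M_g$ be the set of edges of $M$ that belong to group $g=(r,D)$. As a multigraph on batches, $M_g$ has maximum degree at most $D$.

For finite $p$ and measures $\xi,\xi'$ of equal mass on $A\cup B$, write
$$\mathsf T(\xi,\xi')=\min_\pi\Big(\sum_{u,v}\pi(u,v)\,d_H(u,v)^p\Big)^{1/p},$$
where $\pi$ ranges over their couplings. This quantity satisfies the triangle inequality. It does not increase if both measures are halved, or if a common measure is added to both. Let $\mu$ and $\nu$ be the counting measures on $A$ and $B$, and put
$$Z=\Big(\sum_{e\in M}r(e)^p\Big)^{1/p},\qquad s=(6t)^{1/p}.$$
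We will show that $\mathsf T(\mu,\nu)\le174\,sZ$.

### 3.1 The Correction Flow

Orient each router edge arbitrarily. For $e\in M_g$, let $\phi_e$ be the expected signed unit flow along $P_e$, from the $A$-batch of $e$ to its $B$-batch. Then $|\phi_e(f)|\le\Pr[f\in P_e]$ and $\sum_f|\phi_e(f)|\le t$.

Set $y_e=1/q$ if $e$ is sampled and $|M_g|\ge\theta D$. Otherwise set $y_e=0$. The *correction flow* is
$$\psi_g=\sum_{e\in M_g}(1-y_e)\,\phi_e.$$
Suppose we send $y_e$ units along each $e\in M_g$ and add $\psi_g$. The net outflow at each batch is then the same as if we had sent one unit along each $e\in M_g$.

Every batch $x$ that meets $M_g$ has a neighbor in the router, by Lemma 1(2). Fix one such neighbor and call it $\operatorname{nb}(x)$. For a batch $y$, let $S_y$ consist of the endpoints of edges of $M_g$ whose batch $x$ has $\operatorname{nb}(x)=y$. These points lie on the side opposite to $y$.

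**Lemma 3.** *With probability at least $1-n^{-5}$, the following hold in every group.*

*(a) $\sum_{e\in M_g}y_e\le2|M_g|$.*

*(b) $|\psi_g(f)|\le\theta D$ for every router edge $f$.*

*(c) Every batch meets at most $2qD$ sampled edges of $M_g$.*

*(d) If $|S_y|>D$, then at least $q|S_y|/2$ points of $S_y$ have a sampled $M$-edge.*

The proof is in Appendix B. Assume this event from now on. It does not depend on $p$. By (a),
$$\sum_f|\psi_g(f)|\le3t|M_g|.\tag{1}$$

### 3.2 Transport with Background Mass

For each group $g$ and each of its router edges $f=\{x,y\}$, give each of the batches $x,y$ a *background* mass $|\psi_g(f)|$, placed at its center. Let $\omega$ be the sum of all these masses.

**Lemma 4.** $\mathsf T(\mu+\omega,\nu+\omega)\le13sZ$.

*Proof.* We move the mass in three steps and keep a separate account for each batch.

First, for each $e\in M_g$, move its $A$-endpoint to the center of that endpoint's batch in $g$. Over all groups, this step costs at most $3Z$.

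Second, send $y_e$ along each edge of $M_g$ and $\psi_g$ along the router edges, from center to center. In the same step, send one unit along each class-0 edge of $M$.

We check that no batch sends more than it holds. A $B$-batch sends mass only through $\psi_g$, which its background covers. The outflow of an $A$-batch equals its degree in $M_g$ plus its inflow. It received the first amount in the first step. Its inflow comes only through $\psi_g$, so its background covers the second amount. This step is therefore a single coupling.

In group $g$ this coupling moves at most $(2+3t)|M_g|\le6t|M_g|$ mass, over distances at most $7r$. Including the class-0 edges, it costs at most $7sZ$.

Each batch now holds its background again, and each $B$-batch also holds mass equal to its degree in $M_g$. The third step delivers this extra mass to the $B$-endpoints, at cost at most $3Z$. ∎

### 3.3 Borrowing the Background

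We next find the background mass within $\mu$, and also within $\nu$.

**Lemma 5.** *There are measures $\sigma_A\le\mu$ and $\sigma_B\le\nu$ such that $\mathsf T(\omega,\sigma_A)\le37sZ$ and $\mathsf T(\omega,\sigma_B)\le37sZ$.*

*Proof.* Spread the mass $2|\psi_g(f)|$ of each router edge uniformly over the reservoir of its owner. Call the resulting measure $\sigma$. This moves mass over distances at most $10r$, so (1) gives $\mathsf T(\omega,\sigma)\le10sZ$. By Lemma 1(1) and Lemma 3(b), the reservoir of a batch receives at most $2\Delta^2\theta$ per point. Hence every point $v$ satisfies
$$\sigma(v)\le4\Gamma\Delta^2\theta=\frac1{12\Gamma}.\tag{2}$$

The measure $\sigma$ may have mass on both sides. To move mass across, we define for each point $v$ a probability distribution $\lambda_v$ on the opposite side. Let $e$ be the $M$-edge of $v$. If $e$ has class 0, let $\lambda_v$ be concentrated on the partner of $v$. Otherwise $v$ lies in a set $S_y$ in the group of $e$, and there are two cases.

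- If $|S_y|\le D$, let $\lambda_v$ be uniform on the reservoir of $y$.
- If $|S_y|>D$, choose uniformly a point $v'\in S_y$ whose $M$-edge is sampled. Let $y'$ be the batch of its partner, and choose a uniform point of the reservoir of $y'$. Let $\lambda_v$ be the law of this point.

In the second case, let $x$ and $x'$ be the batches of $v$ and $v'$. The route from $v$ through the centers of $x,y,x',y'$ to the chosen point has length at most $(3+7+7+7+3)r=27r$. The other cases give shorter routes.

We now bound $\sum_v\lambda_v$. The reservoir of a batch receives total mass at most $D$ from the first case. In the second case, each sampled edge meeting the batch brings at most $2/q$, by (d). There are at most $2qD$ such edges, by (c). The reservoir thus receives at most $5$ per point. Summing over groups and class-0 edges gives $\sum_v\lambda_v\le10\Gamma+1\le11\Gamma$ at every point.

Define
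$$\sigma_A=\sigma|_A+\sum_{b\in B}\sigma(b)\lambda_b.$$
By (2), this measure is at most $(1+11\Gamma)/(12\Gamma)\le1$ at each point of $A$. Since $\sigma(b)\le1$, we also have $\mathsf T(\sigma,\sigma_A)\le27Z$. The construction of $\sigma_B$ is symmetric. ∎

**Lemma 6.** *If $\sigma_A\le\mu$ and $\sigma_B\le\nu$, then*
$$\mathsf T(\mu,\nu)\le\mathsf T(\mu+\sigma_A,\nu+\sigma_A)+\mathsf T(\mu+\sigma_B,\nu+\sigma_B).$$

*Proof.* Write
$$\mu=\frac{\mu-\sigma_A}2+\frac{\mu+\sigma_A}2,\qquad\frac{\mu+\nu}2=\frac{\mu-\sigma_A}2+\frac{\nu+\sigma_A}2.$$
The common summand is nonnegative, so $\mathsf T(\mu,\frac{\mu+\nu}2)\le\mathsf T(\mu+\sigma_A,\nu+\sigma_A)$. Symmetrically, $\mathsf T(\frac{\mu+\nu}2,\nu)\le\mathsf T(\mu+\sigma_B,\nu+\sigma_B)$. ∎

**Proof of Theorem 1.** The triangle inequality gives $d\le d_H$, and hence $W_p\le W_p^H$. By Lemmas 4 and 5, each term on the right of Lemma 6 is at most $(13+2\cdot37)sZ$. Therefore $\mathsf T(\mu,\nu)\le174sZ$. Couplings of $\mu$ and $\nu$ are convex combinations of perfect matchings, so
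$$W_p^H\le348\,(6t)^{1/p}\Big(\frac1n\sum_{e\in M}d(e)^p\Big)^{1/p}.\tag{3}$$
On the event of Lemma 3, this holds for every finite $p$. It holds for $p=\infty$ by taking limits.

Apply (3) to an optimal matching for each exponent whose reciprocal is a multiple of $1/\lceil\log n\rceil$ in $[0,1]$. For $p\le p'$, the normalized norms on $\mathbb R^n$ satisfy $\|x\|_p\le\|x\|_{p'}\le n^{1/p-1/p'}\|x\|_p$. Thus, for every $p$, one of these matchings has cost at most $2W_p$. A union bound, together with $t=O(k)$, proves the stated inequality.

To extract a matching, replace $p$ by $\min\{p,\log n\}$ and round each positive cost $d_H^p$ up to a power of two. This loses a constant factor and leaves integers of $O(\log^2n)$ bits. Run the Hungarian method, which stores $O(n)$ such numbers, and recompute $d_H$ whenever an entry is needed. ∎

**Remark.** The proof of (3) uses neither the triangle inequality for $d$ nor the presence of all $n^2$ edges. Given an edge stream of any bipartite graph that has a perfect matching, we can therefore use one pass and $\widetilde O(n)$ space to pair *all* vertices across the two sides at constant graph distance. If paired vertices must be adjacent, no constant fraction above one half can be guaranteed in that space [5].

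## 4 Lower Bounds

### 4.1 Wires

Let $G_1,G_2$ be graphs on a vertex set $V$, and let $G=G_1\cup G_2$. Let $S,S'\subseteq V$ be disjoint sets of equal size, and let $R,m$ be positive integers.

**Construction.** For each $v\in V$, create a *wire*: a path on positions $(v,0),\dots,(v,2Rm)$ with edges of length $1/m$. Write $\bar v=(v,2Rm)$. An edge $uv$ of $G_1$ joins $(u,0)$ to $(v,0)$, and an edge $uv$ of $G_2$ joins $\bar u$ to $\bar v$. These edges have length 1. Let $d$ be the minimum of $R$ and the shortest-path distance. This is a metric, and multiplying it by $m$ makes it integral.

Place one point of $A$ at every position. Do the same for $B$, except that $\bar v$ gets no point when $v\in S$ and two points when $v\in S'$. Each side has $|V|(2Rm+1)$ points. We can pad to any larger size with coincident pairs at distance $R$ from all other points. Each such pair counts as an isolated vertex whose wire has one position.

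**Dividing the rows.** Rows are indexed by $B$. A path of length less than $R$ from a position $(v,i)$ with $i\le Rm$ cannot use an edge of $G_2$. The rows at these positions are therefore determined by $G_1$. Likewise, the other rows are determined by $G_2,S,S'$.

Suppose that Alice holds $G_1$ and Bob holds $G_2,S,S'$. They can simulate a row-by-row scan by passing the algorithm's memory from Alice to Bob.

Put $\eta=2Rm^{1-p}$ and $\rho(u,v)=\min\{\operatorname{dist}_G(u,v),R^p\}$. For a perfect matching $M$, let $c(M)=\sum_{e\in M}d(e)^p$.

**Lemma 7.** *(a) Suppose that vertex-disjoint paths in $G$, of lengths $\ell_1,\dots,\ell_{|S|}$, link $S$ to $S'$. Then some $M$ has $c(M)\le\sum_i(\ell_i+(\ell_i+1)\eta)$.*

*(b) From any $M$, and without knowing $G_1$, Bob can compute a bijection $\pi:S\to S'$ with $\sum_{v\in S}\rho(v,\pi(v))\le c(M)$.*

*Proof.* (a) A path of length $\ell$ from $u$ to $v$ gives a simple path of positions from $\bar u$ to $\bar v$. It uses $\ell$ unit edges and traverses at most $\ell+1$ wires. Match each $A$-point on it, except the last, to a $B$-point at the next position. Match all remaining points in place. Each traversed wire costs $2Rm\cdot m^{-p}=\eta$.

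(b) If positions $x,y$ lie on the wires of $u,v$, then $d(x,y)^p\ge\rho(u,v)$. This is clear when $u=v$ or $d(x,y)=R$. In the remaining case it follows from $d(x,y)\ge\operatorname{dist}_G(u,v)\ge1$.

View $M$ as a set of arcs between positions, directed from $A$ to $B$. Outdegree minus indegree is $1$ at $\bar v$ for $v\in S$, is $-1$ at $\bar v$ for $v\in S'$, and is 0 elsewhere. Bob decomposes the arcs into cycles and $|S|$ paths, and the endpoints of the paths define $\pi$. Now apply the triangle inequality for $\rho$ along each path. ∎

### 4.2 One Scan

**Proof of Theorem 2.** Let $G_0$ be the given graph. Alice holds a bit $x_e$ for each edge of $G_0$, and Bob wants the bit of one edge. This is the indexing problem, which requires $\Omega(E)$ bits of one-way communication for success probability $2/3$ [14].

Let $V=V(G_0)\times\{0,1\}$, and write its elements as $u_0,u_1$. For each edge $e=uv$ and each $i\in\{0,1\}$, the graph $G_1$ joins $u_i$ to $v_{i\oplus x_e}$. The graph $G_2$ is empty. In particular, Alice knows all distances within $A$ and can simulate any preprocessing.

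For an edge $e=uv$, we claim that
$$\operatorname{dist}_G(u_i,v_{i\oplus x_e\oplus1})\ge2j+1.\tag{4}$$
A shortest path between these vertices projects to a non-backtracking walk from $u$ to $v$ in $G_0$, other than the single edge $e$. If its length were at most $2j$, the girth assumption would make it a simple path. Adding $e$ would then give a cycle of length at most $2j+1$, a contradiction.

Take $R=2j+1$ and $m=\lceil(4R^2/\varepsilon)^{1/(p-1)}\rceil$. The instance has $N(j/\varepsilon)^{O_p(1)}$ points. Also $\eta\le\varepsilon/(2R)$, so
$$\alpha^p(1+2\eta)\le(R-\varepsilon)(1+\varepsilon/R)<R.\tag{5}$$
Let $e=uv$ be Bob's edge.

*Algorithms that return a value.* Bob chooses $S=\{u_0\}$ and $S'=\{v_0\}$. By Lemma 7 and (4), we have $nW_p^p\le1+2\eta$ if $x_e=0$, and $nW_p^p\ge R$ if $x_e=1$. By (5), the estimate determines $x_e$.

*Algorithms that return a matching.* Bob chooses $S=\{u_0,u_1\}$ and $S'=\{v_0,v_1\}$. Some matching has $c(M)\le2(1+2\eta)$, so the returned matching has $c(M)<2R$. Bob computes $\pi$ by Lemma 7(b). By (4), the bijection $u_i\mapsto v_{i\oplus x_e\oplus1}$ has $\rho$-cost at least $2R$. Thus $\pi$ is the other bijection, which determines $x_e$. ∎

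**Proof of Corollary 3.** Theorem 1 gives the upper bound, and the lower bound is trivial for $p=\infty$. Let $p$ be finite, and suppose that ratio $\alpha$ is achieved in $\widetilde O(n^{1+1/k})$ space. Since $\log n\le n^{1/k}$, the algorithm uses $n^{1+O(1/k)}$ bits.

Set $j=\lceil\alpha^p\rceil$ and $\varepsilon=1/2$. If $j>k$, we are done. Otherwise Theorem 2 applies with some $N\ge n/\log^{O_p(1)}n\ge n^{1-O_p(1/k)}$. There are $N$-vertex graphs of girth at least $2j+2$ with $\Omega(N^{1+1/(2j+1)})$ edges, where the constant is absolute [10]. Comparing exponents gives $1/(2j+1)=O_p(1/k)$. Hence $\alpha^p=\Omega_p(k)$. ∎

### 4.3 Several Scans

We use the lower bound of [3, Result 2 and Section 2.2], in the two-player gap form in which it is proved there.

> For constants $\kappa,c\ge1$ there is a $\delta>0$ such that, for all large $N$ and some $\ell=O(\log N)$, the following holds. Two players who share the edges of an unweighted $N$-vertex graph, with fixed vertices $u,v$, cannot distinguish $\operatorname{dist}(u,v)\le\ell$ from $\operatorname{dist}(u,v)>\kappa\ell$ with error at most $\delta$ using $\delta\log N/\log\log N$ messages of $N\log^cN$ bits each.

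**Proof of Theorem 4.** Let $G_1,G_2$ be the players' graphs. Take
$$\kappa=2\alpha^p,\quad S=\{u\},\quad S'=\{v\},\quad R=\lceil\kappa\ell\rceil+1,\quad m=\lceil(4R)^{1/(p-1)}\rceil.$$
Then $\eta\le1/2$ and $n=\widetilde O(N)$. By Lemma 7, $nW_p^p\le2\ell$ in the first case, and $nW_p^p>2\alpha^p\ell$ in the second. An $\alpha$-approximation distinguishes the two cases. Each scan costs at most two messages of $\widetilde O(N)$ bits, so the cited bound applies. ∎

## A The Router: Algorithm and Analysis

This appendix proves Lemma 1.

**State.** Each node $u$ has a level $\ell(u)$, initially 0. For each $i\le\ell(u)$ it has a list $L_i(u)$, initially empty, and a *token* $\tau_i(u)$, initially $u$ itself. For $i<\ell(u)$, the list $L_i(u)$ has exactly $\Delta$ entries and never changes again.

For $i\le\ell(u)$, define a distribution $K_i(u)$ on nodes. Let $K_0(u)$ be concentrated at $u$, and let
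$$K_{i+1}(u)=\frac1\Delta\sum_{w\in L_i(u)}K_i(w).$$
Once defined, these distributions never change. Nodes $w,w'$ are *$i$-close* if
$$\sum_x\min\{K_i(w)(x),K_i(w')(x)\}\ge\frac1{2\Delta}.$$

**Algorithm.** When an edge $e=\{u,v\}$ arrives, name its endpoints so that $\ell(u)\le\ell(v)$. Set $i=\ell(u)$ and $w=\tau_i(v)$.

1. If $w$ is $i$-close to some $w'\in L_i(u)$, discard $e$.
2. Otherwise, keep $e$ with owner $u$, append $w$ to $L_i(u)$, and set $\tau_i(v)\leftarrow u$. If the list now has $\Delta$ entries, increase $\ell(u)$ by one.

Every level-$i$ token and list entry is a node of level at least $i$, so the test is well defined.

**Number of levels.** We show by induction that $K_i(u)$ has entropy at least $\frac i2\log\Delta$. Let $L_i(u)=(w_1,\dots,w_\Delta)$ be a full list. No two of its entries are $i$-close. Choose $J$ uniformly from $\{1,\dots,\Delta\}$ and draw $Y$ from $K_i(w_J)$. The best guess of $J$ from $Y$ fails with probability
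$$\frac1\Delta\sum_x\Big(\sum_jK_i(w_j)(x)-\max_jK_i(w_j)(x)\Big)\le\frac1\Delta\sum_{j<j'}\sum_x\min\{K_i(w_j)(x),K_i(w_{j'})(x)\}\le\frac14.$$
Fano's inequality gives $\mathrm H(J\mid Y)\le1+\frac14\log\Delta\le\frac12\log\Delta$. Therefore
$$\mathrm H(Y)=\mathrm H(Y\mid J)+\log\Delta-\mathrm H(J\mid Y)\ge\tfrac{i+1}2\log\Delta,$$
which completes the induction.

Entropy is at most $\log(2n)$, so no level exceeds $h$. A node thus owns at most $(h+1)\Delta\le\Delta^2$ edges, proving property 1.

The distributions need not be stored. Each can be recomputed from the lists in polynomial time and $O(n)$ words, because its probabilities are multiples of $\Delta^{-h}\ge(2n)^{-2}$.

**Placements and connectors.** Call each setting of a token, including its initialization, a *placement*. The *link* of a placement $\tau_i(v)\leftarrow w$ is the kept edge $\{w,v\}$ that caused it. An initial placement has an empty link.

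A node $w$ is placed at most $\Delta+1$ times at level $i$: once initially, and once for each addition to $L_i(w)$. Each placement produces at most one list entry, since the token is overwritten at that moment. Consequently, $w$ appears in at most $\Delta+1$ lists of level $i$.

An entry $w\in L_i(u)$ has a *connector* from $u$ to $w$. It consists of the edge that created the entry, followed by the link of the placement used. A connector has at most two edges. A kept edge lies in at most two connectors: that of the entry it created, and that of the entry produced by its placement.

**Walks.** An *$i$-walk* from $w$ chooses a uniform entry of $L_{i-1}(w)$, follows its connector, and continues with an $(i-1)$-walk from that entry. A 0-walk is empty. An $i$-walk has at most $2i$ edges, and its endpoint has law $K_i(w)$.

Start one $i$-walk from every node of level at least $i$. By the bound on list appearances, the expected number of walks at any node after $j$ connectors is at most $(1+1/\Delta)^j\le3$. Each connector is thus used by at most $3/\Delta$ walks in expectation. For each kept edge $f$, it follows that
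$$\sum_w\Pr[f\text{ lies on the }i\text{-walk from }w]\le\frac6\Delta.\tag{6}$$

**Paths.** If $e$ is kept, let $P_e=e$. Otherwise, let $u,v,i,w,w'$ be as they were when $e$ was discarded. Choose a node $x$ with probability proportional to $\min\{K_i(w)(x),K_i(w')(x)\}$. Concatenate:

1. the connector from $u$ to $w'$;
2. an $i$-walk from $w'$, conditioned to end at $x$;
3. the reverse of an $i$-walk from $w$, conditioned to end at $x$;
4. the link from $w$ to $v$.

Erase loops to obtain $P_e$. It has at most $4h+3=t$ edges, proving property 2.

**Congestion.** Fix $F$ of maximum degree at most $D$, and a kept edge $f$. Because $w$ and $w'$ are $i$-close, the law of $x$ is at most $2\Delta$ times each of $K_i(w)$ and $K_i(w')$. Parts 2 and 3 therefore each contain $f$ with at most $2\Delta$ times the probability for the corresponding unconditioned walk.

At level $i$, a node serves as $w'$ for at most $(\Delta+1)D$ edges of $F$, by the bound on list appearances. It serves as $w$ for at most $(\Delta+1)D$ edges, by the bound on placements. Summing (6) over $1\le i\le h$, parts 2 and 3 contribute at most
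$$h\cdot2(\Delta+1)D\cdot2\Delta\cdot\frac6\Delta\le24\Delta^2D.$$

Part 1 contributes at most $2D$, since $f$ lies in at most two connectors. Part 4 contributes at most $D$, since $f$ is the link of one placement. The case $e=f$ contributes at most 1. The total is at most $25\Delta^2D$, proving property 3. ∎

## B Omitted Proofs

We use the standard Chernoff and Bernstein inequalities [15].

**Proof of Lemma 2.** Fix a group $(r,D)$. With probability $1-n^{-10}$ it has $O(n/D+\log n)$ landmarks. Forming its batches then takes $O(n\log n)$ space.

Consider an edge of scale $r$ that is not $D$-heavy. Write it as $\{z,v\}$, where $v$ is still unassigned after the edge is processed. At most $2nD$ such edges are not late at $z$.

To count the others, fix $v$ and list, in stream order, the points $z$ for which $\{z,v\}$ has scale $r$ and is late at $z$. This list is deterministic and has distinct entries. The point $v$ is assigned at the first landmark on it. The probability that $\lceil10D\ln n\rceil$ entries pass without a landmark is at most $n^{-10}$. By a union bound, with probability $1-n^{-8}$ every group has $O(nD\log n)$ edges that are not $D$-heavy.

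An edge of class 0 is not 1-heavy, so there are $O(n\log n)$ of them per scale. No edge is $D$-heavy for $D\ge n$. Thus, for an edge of class $D\ge1$, the group $(r,2D)$ exists and the edge is not $2D$-heavy. It follows that $O(nD\log n)$ edges belong to $(r,D)$. With probability $1-n^{-10}$, only $O(nQ\log n)$ of them are sampled.

Finally, $\log n\le\Delta$ gives $\Gamma=O(\Delta^2)$, $1/\theta=O(\Delta^6)$ and $Q=O(\Delta^{15})$. Including the routers, the total space is
$$O\big(\Gamma n(Q\log n+\Delta^2)\big)=O(n\Delta^{18}).\qquad∎$$

**Proof of Lemma 3.** Given the landmarks, the sets $M_g$ and $S_y$ and the flows $\phi_e$ are fixed, and the sampling coins are independent.

If $|M_g|<\theta D$, then every $y_e$ is zero, and (a) and (b) are immediate. If $q=1$, all four statements hold deterministically. Assume therefore that $qD=Q$ and, for (a) and (b), that $|M_g|\ge\theta D$.

The number of sampled edges in (a) has mean at least $\theta Q$. The number in (c) has mean at most $Q$, and the number in (d) has mean at least $Q$. Chernoff bounds give failure probabilities at most $e^{-\theta Q/3}$, $e^{-Q/3}$ and $e^{-Q/8}$, respectively. Each is at most $n^{-10}$.

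For (b), the terms $(1-y_e)\phi_e(f)$ are independent, have mean zero, and have absolute value at most $1/q$. By Lemma 1(3), their total variance is at most $\Lambda D/q$. Bernstein's inequality gives
$$\Pr\big[|\psi_g(f)|>\theta D\big]\le2\exp\Big(-\frac{\theta^2D^2}{2\Lambda D/q+2\theta D/(3q)}\Big)\le2\exp\Big(-\frac{\theta^2Q}{3\Lambda}\Big)=2n^{-10}.$$
There are $O(\Gamma n\Delta^2)$ events in all, which is at most $n^3$ for large $n$. A union bound completes the proof. ∎
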